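# Reversed-order Pruning with Heavy-tailed Errors: High-dimensional Consistency and a Sharp Moment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tian, Johnson, Zhang and Jiang proved that the PC algorithm with reversed-order pruning recovers a Gaussian causal graph on $n=O(N^d)$ nodes from $N$ samples, provided the nonzero partial correlations are at least $c=N^{-b}$ in absolute value and $b<(1-d)/2$. We remove Gaussianity and allow $n$ to be far larger than $N$. Consider a linear model of in-degree at most $q$ whose independent errors have bounded standardized moments of order $p\in(2,4]$. We show that
$$O\big((q\,c^{-2}+c^{-p/(p-2)})\log n\big)$$
samples suffice to recover its equivalence class, with no condition on the eigenvalues of the covariance matrix. The costs of density and of heavy tails therefore add, whereas the usual union bound multiplies them. The second term and the exponent of our error probability are optimal over all methods, up to constants. In the range $b<(1-d)/2$, uniformly consistent recovery is possible if and only if $p>2/(1-b)$.

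## 1 Introduction

Causal discovery is applied in fields such as genomics and economics, where variables are numerous and measurements often have heavy tails. Its best-known method, the PC algorithm [2], deletes an edge whenever a test finds a set separating the two endpoints. Zhang et al. [1] proposed running these tests from large conditioning sets to small ones, with dense graphs in mind. They proved consistency for Gaussian data with fewer variables than samples.

The standard guarantee for more variables than samples is due to Kalisch and Bühlmann [3], for Gaussian graphs of limited degree. It carries over to PC-stable [4] and to the dual PC algorithm [5]. Nandy et al. [6] treated linear models with sub-Gaussian errors. Rank correlations handle Gaussian copulas [7] and elliptical errors [8], but these classes do not contain linear models with general independent errors. For Gaussian polyforests, the optimal sample size is of order $c^{-2}\log n$ [9].

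With four moments, robust covariance estimators attain Gaussian rates [10, 11], so a Gaussian-type guarantee is to be expected. Below four moments the situation changes. Tikhomirov's bound for a $k$-dimensional sample covariance contains the slower rate $(k/N)^{1-2/p}$ [12]. Even a single variance needs order $t\,c^{-p/(p-2)}$ samples to be estimated to accuracy $c$ with failure probability $e^{-t}$ [13]. This is expensive for an algorithm that runs exponentially many tests. Our contributions are the following.

- **Consistency with any moment above the second.** A windowed form of reversed-order pruning needs $O((qc^{-2}+c^{-p/(p-2)})\log n)$ samples. At $p=4$ it attains the guarantees of both [1] and [3] under weaker assumptions. The main new range is $2<p<4$.
- **The original search with a new input matrix.** For $n=O(N^d)$, the search of [1] is consistent in the same range once its sample correlation matrix is replaced. With the sample correlation matrix it provably fails in part of that range.
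- **Lower bounds.** The moment threshold, the term $c^{-p/(p-2)}\log n$ and the order of the error exponent cannot be improved.

Several ingredients come from earlier work. Clipping one-dimensional projections is used in [10], and truncation in an estimated Mahalanobis norm in [14]. Our pruning step rests on Chickering's theorem [15]. Bounding a greedy search by a potential is in the spirit of Bresler [16]. The lower bound combines a nearly cancelling triangle [17] with a rare-atom construction as in [13].

Section 2 gives the background, and Section 3 the algorithm. Section 4 states the consistency theorems and the lower bound. Section 5 discusses computation, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Linear Bayesian Networks

Let $G$ be a directed acyclic graph (DAG) on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. We observe $N$ independent copies of $X$, where
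$$X_i=\mu_i+\sum_{j\in pa(i)}\theta_{ij}X_j+\sigma_i\varepsilon_i,\qquad \sigma_i>0. \tag{1}$$
The errors $\varepsilon_i$ are independent, with mean zero and variance one. Their laws may differ. Thus $X=EX+A\varepsilon$ for an invertible matrix $A$, and the covariance matrix is $\Sigma=AA^T$. The target is the completed partially directed acyclic graph (CPDAG) of $G$. The *family* of a node consists of the node and its parents.

Let $\rho_{ij\cdot\mathcal K}$ denote a partial correlation of $\Sigma$. It vanishes when $\mathcal K$ $d$-separates $i$ and $j$, because $\Sigma$ is also the covariance of (1) with Gaussian errors.

Write $\Sigma_{ii\cdot S}=\Sigma_{ii}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si}$. For disjoint $\{i\},S,T$, the multiple partial correlation $R_{iT\cdot S}\ge0$ is defined by
$$1-R_{iT\cdot S}^2=\Sigma_{ii\cdot S\cup T}/\Sigma_{ii\cdot S}.$$
For $T=\{j\}$ it equals $|\rho_{ij\cdot S}|$. The same quantities computed from another positive definite matrix $V$ are written $\rho_{ij\cdot\mathcal K}(V)$ and $R_{iT\cdot S}(V)$.

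### 2.2 The Reverse Order Pruning PC Algorithm

**Oracle version.** Phase I of the algorithm of [1] starts from the complete graph and runs through stages $l=n-2,\dots,0$. At stage $l$, it tests each remaining edge $i-j$ against every $l$-element set of nodes that are adjacent to $i$ or $j$ and lie on paths between them in the current graph. When a separating set is found, the set is recorded and the edge is deleted, either immediately or at the end of the stage.

Phase II orients an unshielded triple as a collider when its middle node is absent from the recorded set. It then applies Meek's rules [18].

**Proposition 1.** If every test agrees with $d$-separation in $G$, Phase I returns the skeleton of $G$.

**Sampling version.** The test in [1] deletes an edge when the sample partial correlation satisfies
$$|\operatorname{arctanh} r_{ij\cdot\mathcal K}|\le\frac{\Phi^{-1}(1-\alpha/2)}{\sqrt{N-|\mathcal K|-3}}. \tag{2}$$

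### 2.3 Performance Bottleneck

We use three conditions, with $2<p\le4$, an integer $q\ge1$, and $0<c\le1$.

(H1) $E|\varepsilon_i|^p\le\kappa$ for every $i$.

(H2) Every node has at most $q$ parents.

(H3) $|\rho_{ij\cdot\mathcal K}|\ge c$ whenever $i$ and $j$ are $d$-connected given $\mathcal K$.

Condition (H3) is the strong faithfulness assumption of [1, 3]. It is restrictive [19], and we retain it. Throughout, we put
$$\nu=\frac p{p-2}\ge2.$$

The first obstacle is that test (2) is unreliable under (H1).

**Proposition 2.** Let $2<p<4$, $0<d<1$, $0<b<1/2$ and $b>1-2(1+d)/p$. There are models with $n=\lfloor N^d\rfloor$ that, for large $N$, satisfy (H1)–(H3) with $\kappa=4$, $q=2$ and $c=N^{-b}$, and have the following property. For any levels $\alpha_N\le1/2$, Phase I with test (2) deletes a true edge with probability tending to one.

The second obstacle remains when each test is made robust. A union bound over $n^{O(q)}$ tests asks for failure probability $e^{-t}$ with $t\asymp q\log n$. It leads to the requirement
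$$N\gtrsim q\,c^{-\nu}\log n. \tag{3}$$
The algorithm below avoids this product.

## 3 Windowed Reverse Order Pruning

### 3.1 A Motivational Example

Let $e_1,e_2,e_3$ be independent and centered, with variances proportional to $(1+x,1,1)$. Set
$$X_1=e_1,\qquad X_2=X_1+e_2,\qquad X_3=(2-y)X_1-X_2+e_3. \tag{4}$$
The covariance of $X_2$ and $X_3$ is proportional to $(1+x)(1-y)-1$.

At $x=y=0$ we have $\rho_{23}=0$, while $\rho_{12},\rho_{13},\rho_{23\cdot1},\rho_{12\cdot3},\rho_{13\cdot2}$ equal
$$1/\sqrt2,\quad 1/\sqrt3,\quad -1/\sqrt2,\quad \sqrt3/2,\quad \sqrt{2/3}. \tag{5}$$
With Gaussian errors, this distribution is faithful to the collider $2\to1\leftarrow3$.

Raising the variance of $e_1$ by order $c$ makes the covariance faithful to the complete graph. Under (H1), this extra variance can come from an event of probability of order $c^\nu$. Hence a method cannot discard all extreme observations, since a few of them may be the only evidence for an edge. It cannot keep them all either, by Proposition 2.

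### 3.2 A Covariance Estimate for One Window

A *window* is a set $W\subseteq\mathcal V$. Let $k=|W|$ and $m=\lfloor N/2\rfloor$, and form the paired differences
$$Z_a=(X_W^{(2a-1)}-X_W^{(2a)})/\sqrt2,\qquad a=1,\dots,m.$$
Put $\bar\kappa=12\kappa$ and $L(\gamma)=2(12\bar\kappa/\gamma)^{2/(p-2)}$. A positive definite matrix $V$ is a *$\gamma$-fit on* $J\subseteq\{1,\dots,m\}$ if
$$\left|\frac1m\sum_{a\in J}\min\left\{\frac{\langle w,Z_a\rangle^2}{w^TVw},\,L(\gamma)\right\}-1\right|<\gamma\quad\text{for all }w\ne0. \tag{6}$$

Given an accuracy $\delta\in(0,1]$, let $\gamma=\delta/5$ and $\tau=\max\{L(\gamma),36k/\gamma\}$. The estimate $\hat V_W(\delta)$ is defined as follows.

1. Take a $1/4$-fit $V_0$ on $\{1,\dots,m\}$.
2. Keep the indices $J=\{a:Z_a^TV_0^{-1}Z_a\le2\tau\}$.
3. Return a $\gamma$-fit on $J$.

The fits form an open set, so each choice can be taken to be the first rational fit in a fixed enumeration. If there is no fit, take the identity.

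We measure error by
$$\Delta(V,\Sigma)=\log\frac{\lambda_{\max}(\Sigma^{-1}V)}{\lambda_{\min}(\Sigma^{-1}V)}.$$

**Proposition 3.** Assume (H1). There is $C_1=C_1(p,\kappa)$ with the following property. For a fixed window $W$ of size $k$, if
$$N\ge C_1(k\delta^{-2}+\delta^{-\nu})\log(2k),$$
then $\Delta(\hat V_W(\delta),\Sigma_{WW})<\delta$ with probability at least $1-4e^{-N\delta^\nu/C_1}$. This remains true if an adversary replaces at most $N\delta^\nu/C_1$ observations.

The term $\delta^{-\nu}$ carries no factor $k$. This is where independence of the errors is used.

**Lemma 1.** For positive definite $V$ and $\Sigma$,
$$|R_{iT\cdot S}(V)-R_{iT\cdot S}(\Sigma)|\le\Delta(V,\Sigma)/2.$$

For $\{i,j\}\cup\mathcal K\subseteq W$, the *test in window $W$* declares $i$ and $j$ separated by $\mathcal K$ when
$$|\rho_{ij\cdot\mathcal K}(\hat V_W(c))|<c/2. \tag{7}$$
By Lemma 1 and (H3), the single event $\Delta(\hat V_W(c),\Sigma_{WW})<c$ makes all tests in $W$ correct.

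### 3.3 The Algorithm

#### 3.3.1 Find the Skeleton

We cannot afford accuracy $c$ on all windows of size $q$. We therefore search all windows at a coarser accuracy, and use accuracy $c$ on only polynomially many. Put
$$\eta=\tfrac12c^{2/\nu},\qquad g=\lceil4\eta^2/c^2\rceil,\qquad s=q+g+1.$$

**Algorithm 1.** The inputs are the data and $p,\kappa,q,c$. Step 1 uses the first half of the sample. Steps 2 and 3 use the second half.

1. **Coarse search.** Find an ordering of $\mathcal V$ and, for each $i$, a set $S_i$ of at most $q$ predecessors such that
$$R_{iT\cdot S_i}\big(\hat V_{\{i\}\cup S_i\cup T}(\eta)\big)\le\eta/2$$
for every nonempty set $T$ of at most $g$ predecessors of $i$ outside $S_i$. Take the first solution in a fixed enumeration. If there is none, report failure.

2. **Repair.** For each $i$, test every predecessor $j\notin S_i$ against $i$ given $S_i$, in the window $\{i,j\}\cup S_i$. Add to $S_i$ the first $j$ that is not declared separated, and repeat until there is no such $j$. Let $H$ be the DAG with the resulting parent sets. For each remaining predecessor $j\notin S_i$, record $S_i$ as the separating set of $i$ and $j$.

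3. **Reverse order pruning.** Start from the skeleton of $H$. For $l=s-2,\dots,0$, consider each remaining edge $i-j$, each family $W$ of $H$ containing both endpoints, and each $\mathcal K\subseteq W\setminus\{i,j\}$ of size $l$. If the test in $W$ declares separation, delete the edge and record $\mathcal K$.

The ordering found in Step 1 need not be a causal ordering. The next proposition shows why the $n$ families of $H$ suffice nonetheless.

**Proposition 4.** Suppose that every $d$-separation of a DAG $H$ holds in $G$. Then the skeleton of $H$ contains that of $G$. Every pair $i,j$ adjacent in $H$ but not in $G$ is $d$-separated in $G$ by a set $\mathcal K$ such that $\{i,j\}\cup\mathcal K$ lies in one family of $H$.

#### 3.3.2 Infer the CPDAG

We apply Phase II of Section 2.2 to the resulting skeleton and the recorded sets.

## 4 Algorithm Consistency on High Dimensional Data

### 4.1 Find the Skeleton

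**Theorem 1.** There is $C=C(p,\kappa)$ such that the following holds. Under (H1)–(H3), if
$$N\ge C\left(\frac q{c^2}+\frac1{c^{\,p/(p-2)}}\right)\log n, \tag{8}$$
then Algorithm 1 satisfies
$$P(\hat G_{skeleton}=G_{skeleton})\ge1-\exp\big(-Nc^{\,p/(p-2)}/C\big).$$

In particular, suppose that $q=O(N^d)$, $\log n=N^{o(1)}$ and $c^{-1}=O(N^b)$, where
$$0\le b<\min\left\{\frac{1-d}2,\ 1-\frac2p\right\}. \tag{9}$$
Then the error probability is $\exp(-\Omega(N^{1-\nu b}))$.

In the regime of [1], one window is enough.

**Theorem 2.** Assume (H1), (H3), and (8) with $q=n$. Phase I of [1], using test (7) in the window $\mathcal V$, satisfies the bound of Theorem 1. This remains true after adversarial replacement of at most $Nc^\nu/C$ observations.

**Comparison with Theorem 3 of [1] and Theorem 1 of [3].** Gaussian errors satisfy (H1) with $p=4$ and $\kappa=3$. Then (9) becomes $b<(1-d)/2$, and the error bound becomes $\exp(-\Omega(N^{1-2b}))$, as in both papers. We do not need their upper bound $M<1$ on the partial correlations, or condition (C4) of [1] on maximal separating sets.

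| Result | Errors | Size of the graph | Range of $b$ |
|---|---|---|---|
| [1] | Gaussian | $n=O(N^d)$ | $b<(1-d)/2$ |
| [3] | Gaussian | $n=N^{O(1)}$, degree $O(N^d)$ | $b<(1-d)/2$ |
| Union bound (3) | $p$ moments | $n=N^{O(1)}$, in-degree $O(N^d)$ | $b<(1-d)(1-2/p)$ |
| Theorem 1 | $p$ moments | $\log n=N^{o(1)}$, in-degree $O(N^d)$ | $b<\min\{(1-d)/2,\,1-2/p\}$ |

The whole range of [1] survives as soon as $p\ge4/(1+d)$. For example, take $p=3$ and $d=1/3$. Test (2) can fail for every $b>1/9$ in that range, and (3) covers $b<2/9$. Theorems 1 and 2 cover all $b<1/3$.

### 4.2 Infer the CPDAG

**Theorem 3.** In the settings of Theorems 1 and 2, Phase II returns the CPDAG of $G$ with probability at least $1-\exp(-Nc^\nu/C)$.

### 4.3 Limits on Statistical Power

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. Let $2<p\le4$, $\kappa\ge4$, $q\ge2$, $n\ge3$ and $c\le c_0$. For every estimator of the skeleton, some model satisfying (H1)–(H3) has
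$$P(\hat G_{skeleton}\ne G_{skeleton})\ge1-\left(1-\tfrac12e^{-2N(4c)^\nu}\right)^{\lfloor n/3\rfloor}.$$
The model can be chosen with all partial correlations at most $0.9$ in absolute value.

**Corollary 1.** Fix $p\in(2,4]$ and $\kappa\ge4$, and let $n\ge8$.

(i) Let $2\le q=O(N^d)$, $\log n=N^{o(1)}$ and $c=N^{-b}$ with $0<b<(1-d)/2$. A uniformly consistent estimator of the CPDAG under (H1)–(H3) exists if and only if $p>2/(1-b)$. In that case the minimax error probability is $\exp(-\Theta(N^{1-\nu b}))$.

(ii) If $c\le c_0$ and $2\le q\le2c^{2-\nu}$, the minimax sample size for error probability $1/3$ is $\Theta(c^{-\nu}\log n)$.

(iii) If $c\le c_0$ and $p\le8/3$, the conclusion of (ii) also holds when (H2) is replaced by $\operatorname{Var}X_i\le\Lambda\sigma_i^2$ for all $i$, with $\Lambda\ge6$ fixed.

We do not claim that the first term of (8) is optimal when it dominates the second.

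## 5 Computation

Algorithm 1 and the fits in (6) are designed for statistical accuracy, and we claim no polynomial running time for them. For $n=O(N^d)$ there is a cheap substitute, which uses neither $p$ nor $\kappa$. It is an M-estimation iteration of Maronna's type [20].

Take $W=\mathcal V$ and $\tau=Nc/\log^2N$, and define
$$\Psi(V)=\frac1m\sum_{a=1}^m\frac{Z_aZ_a^T}{1+Z_a^TV^{-1}Z_a/\tau}.$$
Start from $V^{(0)}=m^{-1}\sum_aZ_aZ_a^T$, and let $\tilde V$ be the result of $\lceil4\log N\rceil+1$ applications of $\Psi$.

**Proposition 5.** Assume (H1), (H3), $n=O(N^d)$, $c^{-1}=O(N^b)$ and (9). With probability tending to one, $\tilde V$ is well defined and $\Delta(\tilde V,\Sigma)<c$.

The algorithm of [1] is therefore consistent throughout (9) when it thresholds the partial correlations of $\tilde V$ at $c/2$. Only the input matrix and the threshold change, so the batched tensor formulas of [1] still apply.

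## 6 Conclusion

The consistency of reversed-order pruning does not require Gaussian data. In the range of the original theorem, it requires a bounded error moment of order greater than $2/(1-b)$, and no method can do with less. A coarse search followed by a short repair extends the result to dimensions far above the sample size, with the in-degree in place of the number of nodes.

## Appendix A. Proofs for the Covariance Estimates

### A.1 Proof of Lemma 1

Rescale so that $\Sigma\preceq V\preceq e^\Delta\Sigma$. Schur complements preserve these inequalities, so we may assume $S=\emptyset$. Then $R(V)$ is the maximum of $x^TVy$ over $x$ supported on $\{i\}$ and $y$ supported on $T$, subject to $x^TVx=y^TVy=1$. For a maximizing pair,
$$\frac{1+R(V)}{1-R(V)}=\frac{(x+y)^TV(x+y)}{(x-y)^TV(x-y)}\le e^\Delta\frac{(x+y)^T\Sigma(x+y)}{(x-y)^T\Sigma(x-y)}\le e^\Delta\frac{1+R(\Sigma)}{1-R(\Sigma)}.$$
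The last step uses $2|x^T\Sigma y|\le R(\Sigma)(x^T\Sigma x+y^T\Sigma y)$.

Exchanging the two matrices gives $|\operatorname{arctanh}R(V)-\operatorname{arctanh}R(\Sigma)|\le\Delta/2$. The lemma follows because $\tanh$ is 1-Lipschitz. ∎

### A.2 A Moment Inequality

Fix a window of size $k$ and put $Y_a=\Sigma_{WW}^{-1/2}Z_a$. These are independent copies of a vector $Y=U\zeta$, where $U$ is a $k\times n$ matrix with $UU^T=I$. The coordinates of $\zeta$ are independent and symmetric, with $E\zeta_j^2=1$ and $E|\zeta_j|^p\le2^{p/2}\kappa\le4\kappa$.

**Lemma 2.** For every unit vector $u$ and every $\tau>0$,
$$E|\langle u,Y\rangle|^p\le\bar\kappa,\qquad E\big[\langle u,Y\rangle^2\min\{1,|Y|^2/\tau\}\big]\le\beta(\tau):=\bar\kappa\tau^{1-p/2}+\frac{3k}\tau.$$

*Proof.* Let $U_j$ be the columns of $U$, and let $w_j=\langle u,U_j\rangle^2$. Then $\sum_jw_j=1$ and $\sum_j|U_j|^2=k$. Write $E'$ for expectation conditional on all the $|\zeta_j|$, and put
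$$Q_1=E'\langle u,Y\rangle^2=\sum_jw_j\zeta_j^2,\qquad Q_2=E'|Y|^2=\sum_j|U_j|^2\zeta_j^2.$$
Conditionally, each linear form in $Y$ is a weighted sum of independent random signs. Its fourth moment is thus at most three times the square of its second moment. By Jensen's inequality,
$$E'|\langle u,Y\rangle|^p\le3Q_1^{p/2}\le3\sum_jw_j|\zeta_j|^p.$$
This proves the first bound.

Applying Cauchy–Schwarz to each coordinate of $Y$ gives $E'[\langle u,Y\rangle^2|Y|^2]\le3Q_1Q_2$. Hence
$$E'\big[\langle u,Y\rangle^2\min\{1,|Y|^2/\tau\}\big]\le3\sum_jw_j\zeta_j^2\min\{1,Q_2/\tau\}.$$
We have $|U_j|\le1$, and $\min\{1,z\}\le z^{p/2-1}$ for $z\ge0$. Therefore
$$\zeta_j^2\min\{1,Q_2/\tau\}\le|\zeta_j|^p\tau^{1-p/2}+\frac{\zeta_j^2}\tau\sum_{l\ne j}|U_l|^2\zeta_l^2.$$
By independence, the right side has expectation at most $4\kappa\tau^{1-p/2}+k/\tau$. ∎

### A.3 Proof of Proposition 3

We use three standard inequalities. For functions $f_u$ depending continuously on a unit vector $u$, let $D=\sup_u|m^{-1}\sum_af_u(Y_a)-Ef_u(Y)|$.

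(T1) *Bousquet's inequality* [21]. If $0\le f_u\le\ell$ and $\operatorname{Var}f_u(Y)\le v$, then with probability at least $1-e^{-t}$,
$$D\le2ED+\sqrt{2vt/m}+2\ell t/m.$$

(T2) *Symmetrization and contraction* [22]. If $f_u=\phi\circ h_u$, where $\phi$ is $K$-Lipschitz and $\phi(0)=0$, then for independent random signs $\xi_a$,
$$ED\le\frac{4K}mE\sup_u\Big|\sum_a\xi_ah_u(Y_a)\Big|.$$

(T3) *Matrix Bernstein* [23, Theorem 6.1.1]. Let $M$ be a sum of independent centered symmetric $k\times k$ matrices of norm at most $B$, with $\|EM^2\|\le v$. Then
$$E\|M\|\le\sqrt{2v\log(2k)}+\tfrac13B\log(2k),\qquad P(\|M\|\ge z)\le2k\exp\Big(-\frac{z^2/2}{v+Bz/3}\Big).$$

The set of fits transforms equivariantly under linear changes of coordinates, and our bounds will hold for every fit. We may therefore work with the $Y_a$, whose covariance is $I$.

**Step 1: a deterministic criterion.** Let $\gamma\le1/4$ and $L=L(\gamma)$. Put
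$$F_J(u,\ell)=\frac1m\sum_{a\in J}\min\{\langle u,Y_a\rangle^2,\ell\}.$$
Suppose that
$$|F_J(u,\ell)-1|<\gamma\quad\text{for all unit }u\text{ and all }\ell\in[L/2,2L]. \tag{10}$$
Then $I$ is a $\gamma$-fit on $J$.

Let $V$ be any $\gamma$-fit on $J$, and let $\lambda=u^TVu$. The average in (6) equals $F_J(u,\lambda L)/\lambda$, which is nonincreasing in $\lambda$. It is below $(1+\gamma)/2<1-\gamma$ at $\lambda=2$, and above $2(1-\gamma)>1+\gamma$ at $\lambda=1/2$. So $1/2<\lambda<2$, and (10) applies at $\ell=\lambda L$. Together with (6), this gives
$$\frac{1-\gamma}{1+\gamma}I\preceq V\preceq\frac{1+\gamma}{1-\gamma}I. \tag{11}$$

**Step 2: bias and concentration.** Let $\tau=\max\{L,36k/\gamma\}$. For $\ell\in\{L/2,2L\}$ and $B\in\{\tau,4\tau,\infty\}$, consider
$$f_u(y)=\min\{\langle u,y\rangle^2,\ell\}\,\mathbf 1\{|y|^2\le B\}.$$
The definition of $L$ gives $\bar\kappa\ell^{1-p/2}\le\gamma/12$ and $\beta(\tau)\le\gamma/6$. By Lemma 2,
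$$0\le1-Ef_u\le\bar\kappa\ell^{1-p/2}+\beta(\tau)\le\gamma/4,\qquad Ef_u^2\le\bar\kappa\ell^{2-p/2}\le L\gamma/6.$$

Take $t=m\gamma/(48L)$, which is a constant multiple of $m\gamma^\nu$. If $ED\le\gamma/12$, then (T1) gives $D\le\gamma/3$ with probability at least $1-e^{-t}$. Replacing at most $t$ observations changes each average by at most $2Lt/m=\gamma/24$. On this event, even after such replacements,
$$\sup_u\Big|\frac1m\sum_af_u(Y_a)-1\Big|<\gamma. \tag{12}$$

**Step 3: the preliminary fit.** Take $\gamma=1/4$ and $B=\infty$. The map $z\mapsto\min\{z^2,\ell\}$ is $2\sqrt\ell$-Lipschitz. By (T2), $ED\le8\sqrt{\ell k/m}$, which is at most $\gamma/12$ when $C_1$ is large.

Statement (12) for the two values of $\ell$ implies (10), by monotonicity in $\ell$. Hence a $1/4$-fit exists, and $I/2\preceq V_0\preceq2I$ by (11).

**Step 4: the final fit.** Take $\gamma=\delta/5$ and $B\in\{\tau,4\tau\}$. Applying (T2) to $z\mapsto\min\{z,\ell\}$ gives
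$$ED\le\frac4mE\Big\|\sum_a\xi_aY_aY_a^T\mathbf 1\{|Y_a|^2\le B\}\Big\|.$$
Each summand has norm at most $4\tau$. Also $|y|^2\mathbf 1\{|y|^2\le B\}\le4\tau\min\{1,|y|^2/\tau\}$, so Lemma 2 bounds the matrix variance by $4m\tau\beta(\tau)\le m\tau\gamma$. By (T3),
$$ED\le4\sqrt{\frac{2\tau\gamma\log(2k)}m}+\frac{6\tau\log(2k)}m.$$
Since $\tau/\gamma=O(k\delta^{-2}+\delta^{-\nu})$, this is at most $\gamma/12$ when $C_1$ is large.

Step 3 implies
$$\{a:|Y_a|^2\le\tau\}\subseteq J\subseteq\{a:|Y_a|^2\le4\tau\}.$$
For $\ell\in[L/2,2L]$, the quantity $F_J(u,\ell)$ therefore lies between the averages in (12) for the parameter pairs $(L/2,\tau)$ and $(2L,4\tau)$. This proves (10), although $J$ depends on the data. By (11),
$$\Delta(\hat V_W(\delta),\Sigma_{WW})\le2\log\frac{1+\gamma}{1-\gamma}<\delta.$$
We used four events of the form (12). For large $C_1$, each has $t\ge N\delta^\nu/C_1$. ∎

### A.4 Proof of Proposition 5

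By equivariance, assume $\Sigma=I$. Put $x=c/10$. Condition (9) gives $n/\tau=o(c)$ and $\tau^{1-p/2}=o(c)$. Hence $\beta(\tau)\le x$ for large $N$.

For $\lambda\in\{1/2,2\}$, the weight $w=(1+|Y|^2/(\lambda\tau))^{-1}$ satisfies
$$1-w\le2\min\{1,|Y|^2/\tau\},\qquad w|Y|^2\le2\tau\min\{1,|Y|^2/\tau\}.$$
By Lemma 2, the matrix $wYY^T$ has mean between $(1-2x)I$ and $I$, norm at most $2\tau$, and variance at most $2\tau x$. By (T3), except with probability $4n\exp(-3mx/(16\tau))=o(1)$,
$$(1-3x)I\preceq\Psi(I/2)\preceq\Psi(2I)\preceq(1+x)I.$$

The map $\Psi$ is monotone, and $V^{(0)}\succeq\Psi(I/2)$. By induction, every iterate is at least $(1-3x)I$.

For $\lambda\ge2$ we have $\Psi(\lambda I)\preceq(\lambda/2)\Psi(2I)\preceq0.55\lambda I$. Since $E\operatorname{tr}V^{(0)}=n$, we have $V^{(0)}\preceq N^2I$ with probability tending to one. After $\lceil4\log N\rceil$ steps the iterate is then at most $2I$, so $\tilde V\preceq(1+x)I$. Finally, $\log\frac{1+x}{1-3x}<c$. ∎

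## Appendix B. Proofs of Consistency

### B.1 Proof of Proposition 1

No true edge is deleted. Let $i,j$ be nonadjacent in $G$, labelled so that $j$ is not a descendant of $i$. Then $pa(i)$ separates them. Choose an inclusion-minimal separating set $\mathcal K\subseteq pa(i)$.

For each $z\in\mathcal K$, some path between $i$ and $j$ is open given $\mathcal K\setminus\{z\}$ and blocked given $\mathcal K$. Enlarging a conditioning set cannot close a collider, so $z$ lies on this path. Every element of $\mathcal K$ is thus adjacent to $i$ and lies on an $i$–$j$ path in the true skeleton. If the edge $i-j$ survives until stage $|\mathcal K|$, it is deleted at that stage. ∎

### B.2 Proof of Proposition 4

An edge $x\to y$ is *covered* if $pa(y)=pa(x)\cup\{x\}$. Reversing a covered edge preserves the $d$-separations. Chickering [15, Theorem 4] proved that, under our hypothesis, there are DAGs $G=G_0,G_1,\dots,G_r=H$ in which each step adds one edge or reverses one covered edge. This gives the inclusion of skeletons. It also shows that every $d$-separation of each $G_t$ holds in $G$.

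Every family of $G_t$ lies in a family of $G_{t+1}$. This is clear for an addition. After reversal of a covered edge $x\to y$, the new family of $x$ contains the old families of both $x$ and $y$, and the other families are unchanged.

Suppose $i,j$ are adjacent in $H$ but not in $G$. An edge between them, say $j\to i$, is added at some step $G_t\to G_{t+1}$. Since $G_{t+1}$ is acyclic, $j$ is not a descendant of $i$ in $G_t$. So $\mathcal K=pa_{G_t}(i)$ separates $i$ and $j$ in $G_t$, and hence in $G$. The set $\{i,j\}\cup\mathcal K$ is a family of $G_{t+1}$, so it lies in a family of $H$. ∎

### B.3 Proof of Theorem 1

**Step 1: window sizes.** Since $\nu\ge2$ and $\nu+4/\nu\ge4$,
$$\frac s{c^2}\le\frac{q+2}{c^2}+c^{4/\nu-4}\le\frac q{c^2}+3c^{-\nu}. \tag{13}$$
Also $c/2\le\eta\le1/2$ and $\eta^\nu=2^{-\nu}c^2$. Each half of the sample has at least $N/3$ observations. For large $C$, Proposition 3 therefore applies to either half, to any fixed window of size at most $s$, and to both accuracies $\eta$ and $c$.

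**Step 2: the coarse search.** Let $\mathcal E$ be the event that $\Delta(\hat V_W(\eta),\Sigma_{WW})<\eta$ for all nonempty windows of size at most $s$. There are at most $n^s$ such windows, so
$$P(\mathcal E^c)\le4n^s\exp\big(-2^{-\nu}Nc^2/(3C_1)\big). \tag{14}$$

On $\mathcal E$, a topological ordering of $G$ with $S_i=pa(i)$ passes the search. Indeed, the relevant population correlations are zero, and Lemma 1 applies. So a solution exists. Let $S_i^0$ be the sets in the solution actually chosen. By Lemma 1 again,
$$R_{iT\cdot S_i^0}(\Sigma)\le\eta \tag{15}$$
for every set $T$ of at most $g$ other predecessors of $i$.

**Step 3: the error-free continuation.** Fix a first half of the sample for which $\mathcal E$ holds. Consider the run of the repair and pruning steps in which every test is answered correctly.

By (H3), each addition to $S_i$ multiplies $\Sigma_{ii\cdot S_i}$ by at most $1-c^2$. Suppose there were at least $g$ additions, and let $T$ consist of the first $g$. Then (15) would give
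$$1-\eta^2\le\frac{\Sigma_{ii\cdot S_i^0\cup T}}{\Sigma_{ii\cdot S_i^0}}\le(1-c^2)^g\le e^{-4\eta^2}.$$
This is false for $0<\eta\le1/2$. So there are fewer than $g$ additions, and every window in this run has size at most $s$.

When the repair stops, $\rho_{ij\cdot S_i}=0$ for every predecessor $j\notin S_i$. Under the Gaussian law $\mathcal N(0,\Sigma)$, each variable is then independent of its other predecessors given $S_i$. This law therefore factorizes according to $H$. Every $d$-separation of $H$ thus gives zero partial correlations of $\Sigma$, and by (H3) it holds in $G$. By Proposition 4, the pruning step returns exactly the skeleton of $G$.

**Step 4: the actual continuation.** The error-free run uses at most $n^2(n-1)$ windows for repair and $n$ for pruning, so at most $n^3$ in total. These windows are determined by the model and the first half of the sample. They are therefore independent of the second half.

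By Proposition 3 and Lemma 1, all tests in all these windows are correct, except with conditional probability at most
$$4n^3\exp\big(-Nc^\nu/(3C_1)\big). \tag{16}$$
When they are correct, induction on the tests shows that the actual run coincides with the error-free run.

By (8) and (13), $s\log n\le3Nc^2/C$ and $\log n\le Nc^\nu/C$. Since $c^2\ge c^\nu$, the sum of (14) and (16) is at most $\exp(-Nc^\nu/C)$ when $C$ is large enough. ∎

### B.4 Proofs of Theorems 2 and 3

For Theorem 2, apply Proposition 3 with $W=\mathcal V$ and $\delta=c$. By Lemma 1, all tests are correct except with probability $4e^{-Nc^\nu/C_1}$. Under (8), this is at most $e^{-Nc^\nu/C}$ for large $C$. Proposition 1 completes the proof.

For Theorem 3, note that on the events just constructed, every recorded set is a true separating set. For an unshielded triple $i-k-j$, the node $k$ belongs to no separating set of $i,j$ if it is a collider, and to every separating set otherwise. Phase II thus finds exactly the $v$-structures of $G$. Meek's rules then give the CPDAG [18]. ∎

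## Appendix C. Proofs of the Negative Results

Both constructions use $\lfloor n/3\rfloor$ independent blocks of the form (4), with any remaining nodes isolated and standard Gaussian. Each partial correlation of such a model is either zero or a partial correlation within one block. For small $x$ and $y$, the five quantities in (5) have absolute values in $[0.5,0.9]$. For small $c$, it therefore suffices to check (H3) for $\rho_{23}$.

### C.1 Proof of Theorem 4

Let $P_0$ be the law of (4) with $y=0$ and standard Gaussian errors. As a Gaussian model on $2\to1\leftarrow3$, it satisfies (H1)–(H3).

Put $\pi=(4c)^\nu$. Obtain $P_1$ from (4) with $y=0$ by changing only the law of $e_1$, to
$$(1-\pi)\,\mathcal N(0,1)+\pi\,\mathrm{Unif}\{-\pi^{-1/p},\pi^{-1/p}\}.$$
Then $E|e_1|^p\le4$ and $\operatorname{Var}e_1=1+x$, where $x=4c-\pi$. For $c\le1/16$ we have $3c\le x\le4c$, and
$$\rho_{23}=\frac x{\sqrt{(2+x)(3+x)}}\ge c.$$
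So, for small $c_0$, the law $P_1$ satisfies (H1)–(H3) on the complete DAG.

As measures, $P_1\ge(1-\pi)P_0$. Hence
$$\omega:=\int\min\{dP_0^{\otimes N},dP_1^{\otimes N}\}\ge(1-\pi)^N\ge e^{-2N\pi}.$$

Choose $P_0$ or $P_1$ uniformly and independently in each block. Different choices give different skeletons. Both the prior and the likelihood factor over the blocks, so the largest possible probability of recovering all the choices is
$$\Big(\tfrac12\int\max\{dP_0^{\otimes N},dP_1^{\otimes N}\}\Big)^{\lfloor n/3\rfloor}=(1-\omega/2)^{\lfloor n/3\rfloor}.$$
The worst-case error is at least the error averaged over this prior. ∎

### C.2 Proof of Corollary 1

The bound in Theorem 4 is at least $\frac12e^{-2N(4c)^\nu}$. For $c=N^{-b}$, this stays bounded away from zero when $\nu b\ge1$, that is, when $p\le2/(1-b)$. When $\nu b<1$, it matches the upper bound of Theorem 3 up to the constant in the exponent. This proves (i).

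Since $\lfloor n/3\rfloor\ge n/5$, the bound in Theorem 4 exceeds $1/2$ whenever $2N(4c)^\nu\le\log(n/7)$. Together with Theorem 3, this proves (ii).

For (iii), adjacent nodes are $d$-connected given every set. Conditioning on the parents of $i$ one at a time and using (H3) gives
$$\Lambda^{-1}\le\sigma_i^2/\Sigma_{ii}\le(1-c^2)^{|pa(i)|}.$$
So (H2) holds with $q=\lceil c^{-2}\log\Lambda\rceil$. For $p\le8/3$ we have $\nu\ge4$, and (8) reduces to $N\gtrsim c^{-\nu}\log n$. The models in Section C.1 have $\Sigma_{ii}/\sigma_i^2\le6$, so the lower bound still applies. ∎

### C.3 Proof of Proposition 2

In (4), take $y=3c$, and put $h^2=yN/(1-y)$ and $\pi=\min\{h^{-p},1/N\}$. Give all three errors the law
$$(1-\pi)\,\mathcal N(0,1)+\pi\,\mathrm{Unif}\{-h,h\}.$$
For large $N$, their common variance is at least one and their $p$-th absolute moment is at most four. Also $x=0$ and $|\rho_{23}|\ge y/\sqrt6>c$. Thus (H1)–(H3) hold on the complete DAG.

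In one block, consider the event that exactly one of the $N$ values of $e_1$ comes from the atoms, and no value of $e_2$ or $e_3$ does. Its probability is $N\pi(1-\pi)^{3N-1}\ge N\pi/30$ for large $N$.

Condition on this event. The $N-1$ Gaussian observations have $E[X_2X_3]=-y$ and $\operatorname{Var}(X_2X_3)\to6$. The exceptional observation contributes
$$(1-y)h^2+O_P(h)=yN+o_P(\sqrt N)$$
to the sum of the products $X_2X_3$. This cancels the mean of the other terms up to $o_P(\sqrt N)$. Centering at the sample means changes the sum by $O_P(1)$, and the two sample variances tend to $2$ and $3$ in probability.

By the central limit theorem, $\sqrt N\,r_{23}$ converges conditionally to $\mathcal N(0,1)$. For $\alpha_N\le1/2$, test (2) with $\mathcal K=\emptyset$ therefore declares separation with conditional probability at least $1/2-o(1)$.

The blocks are independent, and
$$nN\pi\asymp\min\{N^{d+1-(1-b)p/2},\,N^d\}\to\infty.$$
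With probability tending to one, the marginal test thus declares separation for the true edge $2-3$ in some block. That edge is deleted at stage $0$, if it has not been deleted earlier. ∎
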